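# On the Number of Ideal Samples Needed to Test a Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

A fast heuristic sampler can be tested against a slow ideal one. The tester Barbarik2 of Meel, Pote and Chakraborty (2020) accepts samplers that are multiplicatively $\varepsilon$-close to the target, and rejects subquery consistent samplers that are $\eta$-far from it in $\ell_1$. For fixed $\eta>6\varepsilon$ and targets of tilt $T$, it uses a constant number of ideal samples and $O(T^2)$ queries to the sampler under test.

We determine the trade-off between these two resources for black-box testers that use ideal samples, ordinary samples, pair queries and weight evaluations. Fix $0\le\varepsilon\le1/2$ and $\varepsilon<\eta<2$. Given $q$ queries, where $\log^3T\le q\le T^{c}$ for a small constant $c$, the optimal number of ideal samples is
$$\Theta\big((\log T/\log q)^{\beta}\big).$$
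The exponent $\beta$ is $1/2$, $7/10$ or $3/4$ according as $\eta$ is greater than, equal to, or less than $\varepsilon/\sqrt{1-\varepsilon^2}$. In particular, a constant number of ideal samples forces a polynomial dependence on the tilt, although the exponent can be made arbitrarily small. Assuming one-way functions secure against circuits, the lower bound extends to polynomial-time testers that read the formula.

## 1 Introduction

In constrained sampling, we are given a formula $\varphi$ and a weight function $\mathtt{wt}$, and must output a solution with probability proportional to its weight. Exact algorithms scale poorly, so heuristic samplers are common, and their output needs to be tested.

Barbarik2 [10] tests a sampler $\mathcal G$ with the help of an ideal sampler $\mathcal A$. It draws one solution from each, builds a formula whose only solutions are these two, and runs $\mathcal G$ on it many times. The number of runs is quadratic in the *tilt* $T$, the largest ratio between the weights of two solutions.

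This approach is motivated by the slowness of $\mathcal A$, so it matters that Barbarik2 calls $\mathcal A$ only a constant number of times. Its successor Barbarik3 [13] makes $\tilde O(n)$ queries on $n$ variables, but also draws order $n$ ideal samples. We therefore ask: *how many ideal samples does it take to escape the polynomial dependence on the tilt?*

Our main contribution is an answer up to constant factors, for black-box testers with the access that these two algorithms use. Fix $0\le\varepsilon\le1/2$ and $\varepsilon<\eta<2$, and put

$$
\rho=\frac{\varepsilon}{\sqrt{1-\varepsilon^2}},\qquad
\beta=\begin{cases}1/2&\text{if }\eta>\rho\quad\text{(Case 1)},\\ 7/10&\text{if }\eta=\rho\quad\text{(Case 2)},\\ 3/4&\text{if }\eta<\rho\quad\text{(Case 3)}.\end{cases}
$$

We show that $\Theta(K^\beta)$ ideal samples are necessary and sufficient to bring the number of queries down to $T^{1/K}$, up to factors polynomial in $K$. This has three consequences for the results of [10].

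- **The exponent 2 can be lowered, but not to zero.** With a large constant number $s$ of ideal samples, the optimal number of queries is $T^{\Theta(s^{-1/\beta})}$.
- **No such tester has the advantages of both Barbarik2 and Barbarik3.** For $T=2^n$, a tester with $\mathrm{poly}(n)$ queries needs $\Omega((n/\log n)^\beta)$ ideal samples, and this many suffice.
- **The condition $\eta>6\varepsilon$ can be relaxed to $\eta>\varepsilon$.** This is the whole feasible range. The relaxation leaves the rate unchanged down to $\eta=\rho$, where the rate jumps.

## 2 Notations and Preliminaries

Fix a formula $\varphi$, a sampling set $S$ and a positive weight function $\mathtt{wt}$. Let $R$ be the set of solutions projected on $S$. The ideal sampler $\mathcal A$ draws from the distribution $Q(x)\propto\mathtt{wt}(x)$ on $R$. The sampler under test, $\mathcal G$, draws from a distribution $P$ on $R$. The tilt is $\max_{x,y\in R}\mathtt{wt}(x)/\mathtt{wt}(y)$.

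The constants $c,C$, and those hidden in asymptotic notation, depend only on $\varepsilon$ and $\eta$. In the proofs, $o(1)$ refers to $K\to\infty$.

**Definition 1 (Closeness and farness).** $P$ is *$\varepsilon$-close* to $Q$ if $(1-\varepsilon)Q\le P\le(1+\varepsilon)Q$ pointwise. It is *$\eta$-far* from $Q$ if $\|P-Q\|_1\ge\eta$.

Closeness says that $Q/P-1$ takes values in the interval
$$I=\Big[-\frac{\varepsilon}{1+\varepsilon},\ \frac{\varepsilon}{1-\varepsilon}\Big]=\{v:\Pi(v)\le0\},\qquad \Pi(v)=v^2-2\rho^2v-\rho^2 .$$

### 2.1 Kernels and Subquery Consistency

The *kernel* of distinct $x,y\in R$ is a formula whose projected solutions are exactly $x$ and $y$ [10]. Its construction will not matter here.

**Definition 2.** $\mathcal G$ is *subquery consistent* if, on the kernel of $x,y$, it returns $x$ with probability $P(x)/(P(x)+P(y))$ whenever this is defined. It is *$\varepsilon$-good* if $P$ is $\varepsilon$-close to $Q$ and at least one of the following holds:

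1. $\mathcal G$ is also $\varepsilon$-close to ideal on every kernel;
2. $\mathcal G$ is subquery consistent.

The first alternative is the convention of [10], and the second is that of [13]. Our tester accepts both kinds of sampler. Our lower bound holds even if only one kind, either one, has to be accepted.

### 2.2 Testers

A tester may draw *ideal samples* from $Q$. It may also make three kinds of *query*:

- draw a sample from $P$;
- run $\mathcal G$ once on the kernel of $x,y$, receiving an error if either is not in $R$;
- for an assignment $x$, learn $\mathtt{wt}(x)$ and whether $x\in R$.

The tester may be adaptive and computationally unbounded. It has no other access to $\varphi$, except in Theorem 2.

**Definition 3.** An *$(s,q)$-tester for tilt $T$* uses at most $s$ ideal samples and $q$ queries. On every instance of tilt at most $T$, it accepts each $\varepsilon$-good sampler with probability at least $2/3$. It rejects each subquery consistent $\eta$-far sampler with probability at least $2/3$.

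## 3 Related Work

Kernels implement the pair-conditional oracle of Canonne, Ron and Servedio [3]. When the target on $N$ points is given in full, those authors proved a query lower bound of $\Omega(\sqrt{\log N/\log\log N})$. Narayanan [12] nearly matched it for $\varepsilon=0$. Ideal samples play no role in that model.

The closest work is that of Pote and Meel [13], whose tester accesses the target through samples and probability evaluations. It uses order $n$ ideal samples and requires $\eta>23.2\varepsilon$ in our normalization. Its accompanying lower bound is taken from [12], so it does not constrain ideal samples. Trade-offs between two sample sizes are known for closeness testing without conditioning [2], where the costs are polynomial in $N$. We know of no earlier lower bound on ideal samples for sampler testing.

Several of our tools come from earlier work.

- Widely separated weight levels are used to defeat pair queries in [3, 12], and bucketing by weight is used in [12, 13].
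- Matching moments of Poisson mixtures, and the dual use of unbiased polynomial estimators, are standard [4, 14, 15].
- In Case 1, our final statistic is essentially the $\chi^2$ statistic of Acharya, Daskalakis and Kamath [1].
- Theorem 2 uses the standard device of hiding a pseudorandom object behind a commitment.

Testing with different distances in the two hypotheses is studied in [5], and the cost of $\ell_1$ tolerance in [4, 8]. To our knowledge, the threshold $\rho$ and the three rates around it are new.

## 4 An Overview of the Hard Instances and the Frugal Algorithm

**The hard instances.** Split the solutions into $K$ levels, with weights a factor $T^{1/K}$ apart. A tester with far fewer than $T^{1/K}$ queries learns nothing by comparing different levels. Give level $i$ mass about $1/K$ under $P$ and about $(1+v_i)/K$ under $Q$. We hide $v_i$ in the *number of solutions* on the level, so that only ideal samples carry information about it.

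For a close sampler, the $v_i$ lie in $I$ and their variance is at most $\rho^2$. For a far sampler, the variance is at least $\eta^2$. When $\eta>\rho$, collisions between pairs of ideal samples therefore separate the two cases, at cost $K^{1/2}$.

When $\eta<\rho$, the variances can agree. The extremal close sampler has a positive third moment, because $I$ is asymmetric. A far sampler can imitate this moment by putting $v_i=U$ on a fraction of order $U^{-3}$ of the levels. The tester must then wait for four-way collisions, at cost $K^{3/4}$.

When $\eta=\rho$, this imitation raises the variance by order $1/U$. Detecting the rise takes $U\sqrt K$ samples, while four-way collisions appear after $(K^3/U)^{1/4}$ samples. These costs meet at $U=K^{1/5}$, where both equal $K^{7/10}$.

**The tester.** Our tester, Frugal, uses kernels to map solutions to $O(K)$ labels. It learns the distribution of labels under $P$ from $\mathcal G$ alone. It then spends its ideal samples on one statistic, built from a polynomial $F$ that lies above $|v|$ everywhere and below a suitable line on $I$.

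Let $F^\circ(v)=(v^2+\eta^2)/(2\eta)$. Define $F$ and two scale parameters $\gamma,t$ as follows.

| Case | $\gamma$ | $t$ | $F(v)$ |
|---|---|---|---|
| 1 | $1$ | $0$ | $F^\circ(v)$ |
| 2 | $K^{-1/5}$ | $K^{-1/5}$ | $F^\circ(v)-t(v-2\rho^2)(v^2-\rho^2)+9t^2(1+v^4)$ |
| 3 | $1$ | $1$ | $d\cdot G(v/d-\varepsilon)$ |

Here $d=\varepsilon/(1-\varepsilon^2)$ and $G(y)=(y^4-2\varepsilon y^3+6\varepsilon y+3)/4$.

Put $\lambda=2T^{1/K}$. The *bucket* of $x$ is $\lfloor\log_\lambda\mathtt{wt}(x)\rfloor$, and at most $K+1$ buckets meet $R$. The constants $c_0,\tau,h,\Lambda$ below are fixed in Appendix B.

**Algorithm 1: Label$(x)$**

1. If the bucket $i$ of $x$ has no anchor (see Algorithm 2), return $\bot$. Otherwise let $y$ be its anchor.
2. Define one *toss* as follows. Run $\mathcal G$ on the kernel of $x,y$, and keep its answer $z$ with probability $\min(\mathtt{wt}(x),\mathtt{wt}(y))/\mathtt{wt}(z)$. Repeat until an answer is kept. The toss is heads if that answer is $x$. If $x=y$, use a fair coin.
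3. Let $\hat\theta$ be the fraction of heads in $\lceil\tau^{-2}\ln K\rceil$ tosses.
4. Return $(i,\lfloor\hat\theta/\tau\rfloor)$ if $\hat\theta\in[1/5,4/5]$, and $\bot$ otherwise.

There are at most $M=(K+1)(\lfloor1/\tau\rfloor+1)+1=O(K)$ labels.

**Algorithm 2: Frugal$(K)$**

1. Draw $K^2$ samples from $P$. The first sample in each bucket becomes its *anchor*.
2. Label $K^2$ fresh samples from $P$, and let $\hat g$ be the empirical distribution of their labels.
3. Call a label $\ell\ne\bot$ *heavy* if $\hat g_\ell\ge h/M$, and *light* if $h\gamma/M\le\hat g_\ell<h/M$. Let $D$ contain all other labels, including $\bot$. Put $F_\ell=F$ for heavy labels and $F_\ell=F^\circ$ for light labels.
4. Put $s=\Lambda K^\beta$. Label $\mathrm{Poi}(s)$ ideal samples, and let $N_\ell$ be the number with label $\ell$.
5. For $\ell\notin D$, expand $F_\ell(X/(s\hat g_\ell)-1)$ in powers of $X$. Obtain $\hat F_\ell$ by replacing each $X^j$ with $N_\ell(N_\ell-1)\cdots(N_\ell-j+1)$.
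6. Reject if and only if
$$Z:=\sum_{\ell\notin D}\hat g_\ell\hat F_\ell+\sum_{\ell\in D}\Big(\hat g_\ell+\frac{N_\ell}{s}\Big)>\eta-\frac{c_0\gamma}{8}.$$

Light labels occur only in Case 2.

### 4.1 Theoretical Analysis

**Theorem 1.** *Fix $0\le\varepsilon\le1/2$ and $\varepsilon<\eta<2$. There are constants $c,C,K_0>0$ such that the following hold for all $T\ge1$ and all integers $K\ge K_0$.*

1. *Every $(s,q)$-tester for tilt $T$ with $1\le q\le T^{1/K}/K$ has $s\ge cK^\beta$. This holds even for log-linear weights with $|S|=O(\log T)$, and even if the tester is told the normalizing constant of $Q$.*
2. *There is a $(CK^\beta,\ CK^2\log K\cdot T^{1/K})$-tester for tilt $T$.*

**Corollary 1.** *Fix $\varepsilon,\eta$ as above.*

1. *For large $T$ and $\log^3T\le q\le T^{1/(2K_0)}$, the least $s$ for which an $(s,q)$-tester exists is $\Theta((\log T/\log q)^\beta)$.*
2. *For each sufficiently large fixed $s$, the least $q$ for which an $(s,q)$-tester exists is $T^{\Theta(s^{-1/\beta})}$ as $T\to\infty$.*

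*Proof.* For the first lower bound, take $K=\lfloor\log T/(2\log q)\rfloor$. Then $K\le q$, so $(Kq)^K\le T$. For the first upper bound, take $K=\lceil8\log T/\log q\rceil$. Then $CK^2\log K\cdot T^{1/K}\le Cq^{5/6}q^{1/8}\le q$. For the second claim, take $K=\lfloor(s/c)^{1/\beta}\rfloor+1$ in part 1 and $K=\lfloor(s/C)^{1/\beta}\rfloor$ in part 2. ∎

An unbounded tester that reads $\varphi$ can compute $Q$ and needs no ideal samples. For efficient testers, reading $\varphi$ does not remove the lower bound.

**Theorem 2.** *Assume there are one-way functions secure against polynomial-size circuits. Fix $K,q,T$ as in Theorem 1(1), and let $|S|$ be unrestricted. Then $s\ge cK^\beta$ also holds for testers that are additionally given the CNF formula $\varphi$ and the log-linear weights, and that run in time polynomial in $|\varphi|$.*

Appendix A proves the lower bounds, and Appendix B proves the upper bound.

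## 5 Conclusion

For fixed $\varepsilon\le1/2$ and $\eta$, we have found the optimal number of ideal samples at every query budget from $\log^3T$ to a small power of $T$. The results are asymptotic. We have neither optimized the dependence on $\varepsilon$ and $\eta$ nor implemented Frugal.

The lower bounds concern testers that, like Barbarik2, keep $S$ and $\mathtt{wt}$ fixed and run the samplers only on $\varphi$ and its kernels. They do not address richer subqueries.

# Appendix

## A Proof of the Lower Bounds

We construct close and far instances, show that queries can be simulated, and then show that the ideal samples do not distinguish the instances. Throughout, $K$ is large, $(Kq)^K\le T$, and $s<cK^\beta$ for a small constant $c$.

### A.1 Two Priors

**Lemma 1.** *There are finitely supported random variables $V_0,V_1$ of mean zero with the following properties.*

*(a) $V_0\in I$, and $-1+c'\le V_1\le K^{1/5}$ for a constant $c'>0$.*

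*(b) $\mathbb E|V_1|\ge\eta+K^{-1/5}$ and $\mathbb EV_1^2=O(1)$.*

*(c) Let $\Delta_j=\mathbb EV_1^j-\mathbb EV_0^j$. If $\alpha\le1$ and $0<\mu\le\alpha K^{\beta-1}$, then*
$$\mu^2(\Delta_2^2+\Delta_3^2)+\mu^4(1+\mathbb EV_1^4)=O(\alpha^2/K).$$

*Proof.* In Case 1, take $V_0=0$ and fix $p\in(0,1)$ with $2p^2>\eta$. Let $V_1$ equal $-p$ with probability $p$, and $p^2/(1-p)$ otherwise. Then $\mathbb E|V_1|=2p^2$, all moments are constants, and $\mu^2\le\alpha^2/K$.

In Cases 2 and 3 we have $0<\rho\le1/\sqrt3$. Let $V_0$ be the mean-zero variable supported on the endpoints of $I$. Since $\Pi(V_0)=0$, we get $\mathbb EV_0^2=\rho^2$ and $\mathbb EV_0^3=2\rho^4$.

Take $r\in[\rho,2/3]$ and a large $U$, and put $\pi=2\rho^4/U^3$. Let $V_1$ equal $U$ with probability $\pi$. Otherwise let it equal a two-point variable $Y$ satisfying
$$(1-\pi)\,(\mathbb EY,\ \mathbb EY^2,\ \mathbb EY^3)=(-\pi U,\ r^2-\pi U^2,\ 0).$$

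Such a $Y$ exists. Indeed, any mean $m$, variance $w>0$ and third central moment $k$ are realized on the two points $m+x$, where $x^2-(k/w)x-w=0$. These points and their probabilities depend smoothly on $(m,w,k)$. Here $(m,w,k)=(0,r^2,0)+O(1/U)$, so the two points are $\pm r+O(1/U)$.

It follows that, for a constant $C_1$ independent of $r$ and $U$,
$$\mathbb EV_1=0,\quad\Delta_2=r^2-\rho^2,\quad\Delta_3=0,\quad\mathbb EV_1^4=O(U),\quad\mathbb E|V_1|\ge r-C_1/U.$$

In Case 3, take $r=\rho$ and a large constant $U$ with $\rho-C_1/U>\eta$. Then $\Delta_2=0$ and $\mu^4\le\alpha^4/K$.

In Case 2, take $U=K^{1/5}$ and $r=\rho+(C_1+1)/U$. Then $\Delta_2=O(K^{-1/5})$ and $\mu\le\alpha K^{-3/10}$. Hence $\mu^2\Delta_2^2=O(\alpha^2/K)$ and $\mu^4U\le\alpha^4/K$. ∎

### A.2 The Instances

Fix $b\in\{0,1\}$. Draw $K$ independent copies of $V_b$, and round them toward zero to multiples of $1/K$, obtaining $v_1,\dots,v_K$. Rounding changes the first three moments by $O(1/K)$.

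Call the draw *typical* if
$$\Big|\sum_iv_i\Big|\le K^{3/5}\qquad\text{and}\qquad\sum_i|v_i|\ge K\,\mathbb E|V_b|-K^{3/5}.$$
By Chebyshev's inequality this has probability $1-o(1)$. We condition on it.

Put $J=\lceil K^{7/9}\rceil$ and $L=Kq$. Define
$$u_i=1+v_i\quad(1\le i\le K),\qquad u_0=J-\sum_{i=1}^Kv_i,\qquad n_i=Ku_iL^{i+3}.$$
Each $n_i$ is an integer in $[L^3,L^{K+5}]$. Level $0$ serves to make the normalizing constant the same in every instance.

Take any $m$ with $2^m\ge L^{K+8}$. The least such $m$ is $O(\log T)$. An assignment to $S$ is a pair $(i,w)$, with $i$ written in binary and $w\in\{0,1\}^m$. For $0\le i\le K$, *level $i$* consists of the pairs $(i,w)$ with $w$ in an independent uniformly random set of size $n_i$. Let $\varphi$ be any formula whose set $R$ is the union of the levels.

Set $\mathtt{wt}(i,w)\propto L^{-i}$. This is log-linear in the bits of $i$, and the tilt is $L^K\le T$. The sum $\sum_in_iL^{-i}=KL^3(K+J)$ does not depend on the draw, and level $i$ has $Q$-mass $u_i/(K+J)$.

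Let $P$ be uniform within each level, with mass $J/(K+J)$ on level $0$ and $1/(K+J)$ on every other level. On kernels, $\mathcal G$ samples from $P$ conditioned on the pair. For $b=0$, we may instead let it use $Q$ conditioned on the pair. The proof is the same for both choices, which covers both alternatives in Definition 2.

**Lemma 2.** *If $b=0$, then $P$ is $\varepsilon$-close to $Q$. If $b=1$, then $P$ is $\eta$-far from $Q$.*

*Proof.* The value of $Q/P-1$ is $v_i$ on level $i\ge1$, and $-\sum_iv_i/J=o(1)$ on level $0$. For $b=0$, all these values lie in $I$. (When $\varepsilon=0$, they are all zero.) For $b=1$, since $J=o(K^{4/5})$,
$$\|P-Q\|_1\ge\frac{\eta K+K^{4/5}-K^{3/5}}{K+J}\ge\eta.\qquad∎$$

### A.3 Simulating the Queries

**Lemma 3.** *Given only the levels of $s$ independent ideal samples, one can simulate the tester's view to within total variation distance $o(1)$, without knowing $b$ or the $v_i$.*

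*Proof.* The simulator draws the level of each sample from $P$ itself, since the level distribution of $P$ is fixed. For a sample of either kind, it chooses $w$ uniformly among the strings not yet seen or named on that level. It treats every assignment not previously returned as a non-solution. It answers a kernel query with a fair coin if both points lie on one level, and with the heavier point otherwise.

The real and simulated views can be coupled until one of three events occurs in the real experiment.

- *A sample repeats.* There are at most $s+q\le2L$ samples, and each level has at least $L^3$ points. This has probability $O(1/L)$.
- *The tester names an unseen solution.* Each newly named assignment is a solution with conditional probability $O(L^{-3})$. This has probability $O(qL^{-3})$.
- *A kernel query across levels returns the lighter point.* By Lemma 1(a), $Q/P$ varies by a factor $O(K^{1/5})$. This has probability $O(qK^{1/5}/L)=O(K^{-4/5})$.

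All three probabilities are $o(1)$. ∎

### A.4 The Ideal Samples

**Lemma 4.** *If $c$ is small enough, the laws of the level sequence under $b=0$ and $b=1$ have total variation distance at most $1/5$.*

*Proof.* Draw $\mathrm{Poi}(2cK^\beta)$ ideal samples, which is at least $s$ with probability $1-o(1)$. It suffices to compare the counts of the levels. Given the $v_i$, they are independent with laws $\mathrm{Poi}(\mu u_i)$, where
$$\mu=\frac{2cK^\beta}{K+J}\le2cK^{\beta-1}.$$

We first remove level $0$. We have
$$\mathrm{KL}\big(\mathrm{Poi}(\mu u_0)\,\|\,\mathrm{Poi}(\mu J)\big)\le\frac{\mu\,(\sum_iv_i)^2}{J}.$$
The expectation of the right side is $O(\mu K/J)=O(K^{3/4-7/9})=o(1)$. By Pinsker's inequality, we may replace the count of level $0$ with an independent $\mathrm{Poi}(\mu J)$ variable at cost $o(1)$. At a further cost $o(1)$, we drop the conditioning on typicality.

The other $K$ counts are now i.i.d. with law
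$$p_b(k)=\mathbb E\big[e^{-\mu u}(\mu u)^k/k!\big],\qquad u=1+v_1.$$
We bound $H^2=\sum_k(\sqrt{p_1(k)}-\sqrt{p_0(k)})^2$. Put $B=\mu^4(1+\mathbb EV_1^4)$. The terms with $k\ge4$ sum to $O(B)$, because $\Pr[\mathrm{Poi}(x)\ge4]\le x^4/24$.

Let $\delta_j$ be the difference between the two values of $\mathbb Eu^j$. Then
$$\delta_1=O(1/K),\qquad\delta_2,\delta_3=O(|\Delta_2|+|\Delta_3|+1/K).$$
For $k\le3$, expand $e^{-x}x^k/k!$ through degree three. The remainder is $O(x^4)$ for all $x\ge0$, so
$$|p_1(k)-p_0(k)|\le C\sum_{j=\max(k,1)}^3\mu^j|\delta_j|+CB.$$
Also $p_0(k)=\Omega(\mu^k)$, since $u\in[2/3,2]$ when $b=0$.

Recall that $(\sqrt x-\sqrt y)^2\le\min\{|x-y|,(x-y)^2/y\}$. Thus, for $A_1,A_2\ge0$, the bound $|x-y|\le A_1+A_2$ implies $(\sqrt x-\sqrt y)^2\le4A_1^2/y+2A_2$. Applying this for each $k\le3$, and then using Lemma 1(c), gives
$$H^2=O\Big(\sum_{j=1}^3\mu^j\delta_j^2+B\Big)=O(c^2/K+1/K^2).$$
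The two product laws therefore have total variation distance at most $\sqrt{KH^2}=O(c)+o(1)$. ∎

*Proof of Theorem 1(1).* By Lemma 2, the acceptance probabilities of a tester under $b=0$ and $b=1$ differ by at least $1/3$. By Lemmas 3 and 4, they differ by at most $1/4$ when $s<cK^\beta$ and $K\ge K_0$. ∎

### A.5 Proof of Theorem 2

The assumption gives two primitives secure against polynomial-size circuits:

- pseudorandom permutations of $\{0,1\}^m$ that remain secure under inverse queries [6, 7, 9];
- a perfectly binding, computationally hiding commitment, obtained from Naor's scheme [7, 11] by fixing a binding first message for each length.

Keep $K,q,T$ fixed and let $m\to\infty$. Draw the $n_i$ as before. Choose independent keys $k_i$ for permutations $\pi_{k_i}$, and let level $i$ be
$$\{(i,\pi_{k_i}(j)):0\le j<n_i\}.$$

Commit to the list $(k_i,n_i)_{i\le K}$. Let $\varphi$ be the Tseitin encoding of a circuit that checks two conditions: its auxiliary inputs open this commitment, and the assignment to $S$ belongs to a level described by the opened list. This formula has size $\mathrm{poly}(m)$. By binding, its projected solutions are exactly the points of the levels, so Lemma 2 applies.

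All oracle answers can be generated efficiently from the list, without the randomness of the commitment. By hiding, we may replace the commitment in $\varphi$ with a commitment to zeros, leaving the oracles unchanged. We may then replace the pseudorandom permutations with random permutations. Each step changes the acceptance probability negligibly.

The formula is now independent of the oracles, and the oracles are those of Section A.2. The tester's advantage is therefore at most $1/4$ plus a negligible term. This is less than $1/3$ for large $m$. ∎

## B Proof of Correctness of Frugal

Theorem 1(2) follows from bounds on the mean and variance of $Z$. We first establish the properties of the polynomials and the labels that these bounds need.

### B.1 The Polynomials

**Lemma 5.** *There are constants $c_0\in(0,1)$, $C_0\ge2$ and $\kappa$ such that the following hold for large $K$.*

*(a) $F(v)\ge\max(|v|,c_0)$ for all $v$. If $|v|\ge C_0$, then $F(v)\ge|v|+c_0(v^2+t^2v^4)$.*

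*(b) $F(v)\le\eta-c_0\gamma+\kappa v$ for $v\in I$.*

*(c) The coefficients of $1,v,v^2$ in $F$ are $O(1)$, that of $v^3$ is $O(t)$, and that of $v^4$ is $O(t^2)$.*

*Moreover, $F^\circ$ satisfies (a) and (c) with $t=0$. In Case 2, $F^\circ(v)\le\eta+\kappa v$ on $I$.*

*Proof.* Part (c) is immediate. Part (a) for $F^\circ$ follows from $F^\circ\ge\eta/2$ and $F^\circ(v)=|v|+(|v|-\eta)^2/(2\eta)$.

*Case 1.* On $I$ we have $v^2\le\rho^2+2\rho^2v$. Hence
$$F(v)\le\eta-\frac{\eta^2-\rho^2}{2\eta}+\frac{\rho^2}{\eta}v.$$

*Case 2.* Here $\eta=\rho$. Use $xy\le x^2/(4\rho)+\rho y^2$, together with $\rho\le1$ and $2\rho^2\le1$, to obtain
$$t\,|v-2\rho^2|\,|v^2-\rho^2|\le\frac{(|v|-\rho)^2}{4\rho}+t^2(|v|+1)^4\le\frac{(|v|-\rho)^2}{4\rho}+8t^2(1+v^4).$$
Therefore $F(v)\ge|v|+(|v|-\rho)^2/(4\rho)+t^2v^4$, which gives (a).

For (b), use the identities
$$F^\circ(v)=\rho+\rho v+\frac{\Pi(v)}{2\rho},\qquad(v-2\rho^2)(v^2-\rho^2)=v\Pi(v)+2\rho^4.$$
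On $I$ we have $\Pi\le0$ and $|v|\le1$. Thus $F^\circ(v)\le\rho+\rho v$, and once $t\le\rho^4/18$,
$$F(v)\le\rho+\rho v+\Pi(v)\Big(\frac1{2\rho}-tv\Big)-2\rho^4t+18t^2\le\rho+\rho v-\rho^4t.$$
Both bounds have $\kappa=\rho$.

*Case 3.* Write $v=d(y+\varepsilon)$, so that $I$ corresponds to $|y|\le1$. Direct expansion gives
$$\begin{aligned}
4\big(G(y)-(y+\varepsilon)\big)&=(y-1)^2\big((y+1-\varepsilon)^2+2-2\varepsilon-\varepsilon^2\big),\\
4\big(G(y)+(y+\varepsilon)\big)&=(y+1)^2\big((y-1-\varepsilon)^2+2+2\varepsilon-\varepsilon^2\big),\\
4\big(G(y)-1-\varepsilon y\big)&=(y^2-1)(y^2-2\varepsilon y+1).
\end{aligned}$$
The first two identities show that $F(v)\ge|v|$, with equality only at the endpoints of $I$. So $F$ is a fixed, strictly positive quartic, and (a) follows. The third identity shows that $F(v)\le d(1+\varepsilon y)=\varepsilon+\varepsilon v$ on $I$. Since $\varepsilon<\eta$, this gives (b). ∎

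Now fix $0<\tau\le1/20$ with $e^{24\tau}-1\le c_0$, and put $h=c_0/(24(1+|\kappa|))$.

### B.2 The Labels

Fix the anchors. Let $g$ and $a$ be the distributions of $\mathrm{Label}(x)$ for $x\sim P$ and $x\sim Q$, respectively. Let $\theta(x)$ be the probability of heads in a toss for $x$. Call a run of Label *accurate* if $|\hat\theta-\theta(x)|\le\tau$. By Hoeffding's inequality, a run is inaccurate with probability at most $1/K$.

**Lemma 6.**

*(a) If $\mathcal G$ is $\varepsilon$-good, then $g$ is $\varepsilon$-close to $a$. Moreover, $g_\bot$ is at most $1/K$ plus the $P$-mass of the buckets without anchors.*

*(b) If $\mathcal G$ is subquery consistent, then*
$$\sum_{\ell\ne\bot}\max(|a_\ell-g_\ell|,\ c_0g_\ell)+a_\bot+g_\bot\ge\|P-Q\|_1-4/K.$$

*Proof.* (a) The same randomized map is applied to $P$ and $Q$, so the pointwise inequalities between them are preserved.

Under either alternative of Definition 2, the odds of $x$ against $y$ on their kernel are within a factor $(1+\varepsilon)/(1-\varepsilon)\le3$ of $\mathtt{wt}(x)/\mathtt{wt}(y)$. A toss multiplies these odds by $\mathtt{wt}(y)/\mathtt{wt}(x)$. Hence $\theta(x)\in[1/4,3/4]$, and an accurate run does not return $\bot$.

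(b) Put $r=P/Q$. If $y$ is the anchor for $x$, then $r(y)>0$, and consistency gives
$$\frac{\theta(x)}{1-\theta(x)}=\frac{r(x)}{r(y)}.$$

For $\ell\ne\bot$, let $X_\ell$ be the set of points that can receive label $\ell$ in an accurate run. On $X_\ell$, the values of $\theta$ lie in a subinterval of $[0.15,0.85]$ of length at most $3\tau$. The derivative of $\ln(\theta/(1-\theta))$ is less than $8$ there. So $r$ varies on $X_\ell$ by a factor of at most $e^{24\tau}$.

Let $\omega_\ell(x)$ be the probability that a run on $x$ is accurate and returns $\ell$. Define
$$g'_\ell=\sum_xP(x)\omega_\ell(x),\qquad a'_\ell=\sum_xQ(x)\omega_\ell(x),\qquad e_\ell=\sum_x|P(x)-Q(x)|\,\omega_\ell(x).$$
If $P-Q$ has one sign on $X_\ell$, then $e_\ell=|a'_\ell-g'_\ell|$. Otherwise $r\in[e^{-24\tau},e^{24\tau}]$ throughout $X_\ell$, and $e_\ell\le c_0g'_\ell$. In both cases,
$$e_\ell\le\max(|a_\ell-g_\ell|,\ c_0g_\ell)+(a_\ell-a'_\ell)+(g_\ell-g'_\ell).$$
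Summed over $\ell\ne\bot$, the last two terms contribute at most $2/K$. Finally,
$$\|P-Q\|_1\le\sum_{\ell\ne\bot}e_\ell+a_\bot+g_\bot+2/K.\qquad∎$$

### B.3 The Mean of the Statistic

Put $\xi=K^{-1/4}$, so that $\xi=o(\gamma)$. The following two events hold with probability $1-o(1)$.

- The buckets without anchors have $P$-mass at most $\xi$. This follows from Markov's inequality, since their expected mass is at most $(K+1)/K^2$.
- Every label satisfies $|\hat g_\ell-g_\ell|\le\xi g_\ell+K^{-3/2}$. By Bernstein's inequality, each label fails with probability at most $2\exp(-K^{1/4}/3)$.

Fix an outcome of Steps 1 and 2 for which both events hold. Since $\hat g_\ell=\Omega(K^{-6/5})$ outside $D$,
$$\|\hat g-g\|_1=O(\xi),\qquad g_\ell/\hat g_\ell=1+O(\xi)\quad(\ell\notin D).\tag{1}$$

For $\ell\notin D$, put $v_\ell=a_\ell/\hat g_\ell-1$. Let $t_\ell=t$ for heavy labels and $t_\ell=0$ for light labels. Call $\ell\notin D$ an *outlier* if $|v_\ell|\ge C_0$, and define
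$$W=\sum_{\text{outliers }\ell}\hat g_\ell\,(v_\ell^2+t_\ell^2v_\ell^4).$$

The counts $N_\ell\sim\mathrm{Poi}(sa_\ell)$ are independent, and the $j$th factorial moment of $N_\ell$ is $(sa_\ell)^j$. Therefore
$$\mathbb EZ=\sum_{\ell\notin D}\hat g_\ell F_\ell(v_\ell)+\hat g(D)+a(D).\tag{2}$$

**Lemma 7 (Completeness).** *If $\mathcal G$ is $\varepsilon$-good, then $W=0$ and $\mathbb EZ\le\eta-c_0\gamma/4$.*

*Proof.* By Lemma 6(a) and (1), every $v_\ell$ lies within $O(\xi)$ of $I$. In particular, there are no outliers. The same two facts give
$$\hat g(D)\le h\gamma+O(\xi),\qquad a(D)\le2g(D)\le2h\gamma+O(\xi).$$
The heavy labels have $\hat g$-mass at least $1-h-O(\xi)\ge1/2$. Also $\sum_{\ell\notin D}\hat g_\ell v_\ell=\hat g(D)-a(D)$.

Each $F_\ell$ is $O(1)$-Lipschitz on $[-2,2]$. So Lemma 5 and (2) give
$$\mathbb EZ\le\eta-\frac{c_0\gamma}{2}+3(1+|\kappa|)h\gamma+O(\xi)=\eta-\frac{3c_0\gamma}{8}+o(\gamma).\qquad∎$$

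**Lemma 8 (Soundness).** *If $\mathcal G$ is subquery consistent and $\eta$-far, then $\mathbb EZ\ge\eta-O(\xi)+c_0W$.*

*Proof.* By Lemma 5(a), each label outside $D$ contributes at least $\max(|a_\ell-\hat g_\ell|,c_0\hat g_\ell)$ to (2), and the outliers together contribute a further $c_0W$. Each label in $D$ contributes $a_\ell+\hat g_\ell$, which is at least the same maximum. Keep the full contribution of $\bot$, replace $\hat g$ by $g$ using (1), and apply Lemma 6(b). ∎

### B.4 The Variance of the Statistic

**Lemma 9.** *For $\Lambda\ge1$, we have $\operatorname{Var}Z\le C(\gamma+W)^2/\Lambda$, where $C$ does not depend on $\Lambda$.*

*Proof.* In all three cases, $s=\Lambda K^\beta$ satisfies
$$\frac{\sqrt K}{s}\le\frac\gamma\Lambda,\qquad\frac{t^2K^3}{s^4}\le\frac{\gamma}{\Lambda^4},\qquad\frac1s\le\frac{\gamma^2}{\Lambda},\qquad t^2\le\gamma.\tag{3}$$
The labels in $D$ contribute at most $1/s$ to the variance.

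Let $N\sim\mathrm{Poi}(x)$ and let $f$ be a polynomial. The falling-factorial estimator of $f(x)$ has variance $\sum_{j\ge1}x^jf^{(j)}(x)^2/j!$. This follows by taking expectations in the identity
$$(N)_k(N)_l=\sum_jj!\binom kj\binom lj(N)_{k+l-j}.$$

Fix $\ell\notin D$, and write $p=\hat g_\ell$, $z=\max(1,|v_\ell|)$ and $w=1/(spz)$. By Lemma 5(c),
$$\operatorname{Var}\hat F_\ell=\sum_{j=1}^4\frac{(1+v_\ell)^jF_\ell^{(j)}(v_\ell)^2}{j!\,(sp)^j}\le C\Big(z^4\sum_{j=1}^2w^j+t_\ell^2z^6\sum_{j=1}^3w^j+t_\ell^4z^8\sum_{j=1}^4w^j\Big).$$
Each geometric sum is at most a constant times the sum of its first and last terms. The middle group is absorbed by the other two, since
$$2t_\ell^2z^6w\le z^4w+t_\ell^4z^8w,\qquad2t_\ell^2z^6w^3\le z^4w^2+t_\ell^4z^8w^4.$$
Hence
$$p^2\operatorname{Var}\hat F_\ell\le C\Big(\frac{pz^3}{s}+\frac{z^2}{s^2}+\frac{t_\ell^4pz^7}{s}+\frac{t_\ell^4z^4}{s^4p^2}\Big).\tag{4}$$
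We always have $p=\Omega(\gamma/K)$, and $p=\Omega(1/K)$ whenever $t_\ell\ne0$.

For labels that are not outliers, $z\le C_0$. By (3), the sum of (4) over these labels is
$$O\Big(\frac1s+\frac K{s^2}+\frac{t^4K^3}{s^4}\Big)=O(\gamma^2/\Lambda).$$

For an outlier, put $A_\ell=pz^2$ and $B_\ell=t_\ell^2pz^4$, so that $W=\sum(A_\ell+B_\ell)$. By (3), the four terms in (4) satisfy
$$\frac{pz^3}{s}=\frac{A_\ell^{3/2}}{s\sqrt p}\le\frac{CA_\ell^{3/2}\gamma^{1/2}}{\Lambda},\qquad\frac{z^2}{s^2}=\frac{A_\ell}{s^2p}\le\frac{CA_\ell\gamma}{\Lambda},$$
$$\frac{t_\ell^4pz^7}{s}=B_\ell^{7/4}\Big(\frac{t_\ell^2}{s^4p^3}\Big)^{1/4}\le\frac{CB_\ell^{7/4}\gamma^{1/4}}{\Lambda},\qquad\frac{t_\ell^4z^4}{s^4p^2}=B_\ell\,\frac{t_\ell^2}{s^4p^3}\le\frac{CB_\ell\gamma}{\Lambda}.$$
The outliers therefore contribute
$$O\big((W^{3/2}\gamma^{1/2}+W\gamma+W^{7/4}\gamma^{1/4})/\Lambda\big)=O\big((\gamma+W)^2/\Lambda\big).\qquad∎$$

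### B.5 Proof of Theorem 1(2)

By Lemmas 7 and 8, for large $K$ the mean of $Z$ lies on the correct side of the threshold, at distance at least $c_0(\gamma+W)/16$. By Lemma 9 and Chebyshev's inequality, a large constant $\Lambda$ makes the conditional error probability at most $1/10$.

Frugal labels $O(K^2)$ points in expectation, using $O(\log K)$ tosses for each. Two points in one bucket have weight ratio at most $\lambda$, so each kernel answer is kept with probability at least $1/\lambda$. For every sampler $\mathcal G$, the expected number of queries is therefore $O(K^2\log K\cdot T^{1/K})$.

Stop the algorithm if it exceeds $100$ times this bound, or if it requests more than $2\Lambda K^\beta$ ideal samples. Including the failure of the events in Section B.3, the total error probability is at most $1/10+1/100+o(1)<1/3$. ∎
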